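# One-Move Couplings and an Efron–Stein Inequality for Log-Concave Frequencies With Arbitrary Fixed Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a vector of independent, bounded, log-concave counts conditioned on $AX=b$, where $A$ is any integer matrix. Multiple hypergeometric vectors, interval-censored multinomial vectors, and contingency tables given the sufficient statistics of a log-linear model all have this form. We show that the distributions for two different attainable values of $b$ can be coupled so that the two vectors differ by a single irreducible move. We also show that the variance of any function of $X$ is at most the sum of its expected conditional variances along the directions of the Graver basis of $A$. The first result gives necessary and sufficient conditions for a stochastic ordering with respect to the margins to hold for all such counts. The second shows that the heat-bath sampler of Diaconis and Sturmfels, run with all $N$ Graver directions, has spectral gap at least $1/N$, whatever the margins, sample size and cell bounds.

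**Keywords:** Contingency tables; coupling; Efron–Stein inequality; Graver basis; interval censoring; spectral gap; stochastic ordering; symmetric core.

## 1. Introduction and preliminaries

For $j=1,\dots,m$, let $p_j$ be a *log-concave weight* on the integers. By this we mean that $p_j$ is positive on a finite interval, vanishes elsewhere, and satisfies $p_j(i)^2\ge p_j(i-1)p_j(i+1)$. Put $p(x)=\prod_j p_j(x_j)$. Let $A$ be an integer matrix with $m$ columns, call $Ax$ the *margins* of $x$, and write

$$F_b=\{x\in\mathbb Z^m: Ax=b\},\qquad Z(b)=\sum_{x\in F_b}p(x).$$

We say $b$ is *attainable* if $Z(b)>0$, and then $P_b$ denotes the distribution $p(x)/Z(b)$ on $F_b$.

With $A=(1,\dots,1)$ and $p_j(i)=\binom{s_j}{i}$, $P_n$ is the multiple hypergeometric distribution $H_m(n;s)$. Poisson weights give the reference distributions of exact tests in log-linear models, and constant weights give uniformly random tables.[1] Interval censoring of cells, or of integer linear combinations of cells, keeps us within this family.[2]

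A *box* is a set $[l,u]=\{x\in\mathbb Z^m:l\le x\le u\}$ with integer vectors $l\le u$. It is *symmetric about* $s/2$ if $l+u=s$. Following Levin (2023), we then call its intersection with $F_b$ a *symmetric core*. Levin proved that the $H_m(n;s)$ probability of a symmetric core does not increase as $n$ moves away from half the population size, by following what happens when one more ball is drawn. We ask what takes the place of drawing one more ball when the margins are arbitrary. Symmetric cores turn out to supply the answer, even for distributions with no symmetry.

Say that $y$ lies *between* $x$ and $x'$ if it belongs to the smallest box containing both. Call distinct $x,x'\in\mathbb Z^m$ *adjacent* if no third vector between them has margins $Ax$ or $Ax'$. This property depends only on the difference $d=x'-x$. By Dickson's lemma, only finitely many such differences have a given value of $Ad$.

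Those with $Ad=0$ are the *primitive moves*. They form the Graver basis of the lattice $L=F_0$ (Graver, 1975). Repeated splitting shows that every nonzero $h\in L$ is a sum of primitive moves lying between $0$ and $h$, which we call a *conformal decomposition*. Let $\mathcal G$ contain one move from each pair $\pm g$ of primitive moves.

<u>Theorem 1</u>. *For any integer matrix $A$, any log-concave weights and any attainable $b\ne b'$, there is a coupling of $X\sim P_b$ and $X'\sim P_{b'}$ under which $X$ and $X'$ are adjacent with probability one.*

The second theorem concerns a single value of the margins. For a subgroup $M$ of $L$, conditioning on $X+M$ means conditioning on the coset of $M$ that contains $X$.

<u>Theorem 2</u>. *Let $X\sim P_b$ for any integer matrix $A$ and any log-concave weights, and suppose the support $S$ of $X$ has at least two points. Let $M_1,\dots,M_q$ be subgroups of $L$, let $\alpha_1,\dots,\alpha_q\ge0$, and put*

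$$\gamma=\min\Big\{\sum_{k:\ y-x\in M_k}\alpha_k\ :\ x,y\in S\text{ adjacent}\Big\}. \qquad (1)$$

*Then every real function $f$ satisfies*

$$\gamma\operatorname{Var}f(X)\le\sum_{k=1}^q\alpha_k\,E\operatorname{Var}[f(X)\mid X+M_k]. \qquad (2)$$

*Moreover, $\gamma$ is the largest constant for which (2) holds under every further interval censoring of the cells. In particular,*

$$\operatorname{Var}f(X)\le\sum_{g\in\mathcal G}E\operatorname{Var}[f(X)\mid X+\mathbb Zg]. \qquad (3)$$

When $A=0$ the primitive moves are the signed unit vectors, and (3) is the inequality of Efron and Stein (1981). Thus for log-concave counts that inequality survives arbitrary linear conditioning with its constant unchanged.

To illustrate Theorem 1, let $X$ count the aces, kings, queens, jacks and small cards in a bridge hand. Take as margins the number of cards and the point count $4X_1+3X_2+2X_3+X_4$. The compositions of a random 15-point hand and a random 16-point hand can then be generated together so that they differ by one trade, no part of which preserves both margins. Giving up a queen for a king is such a trade, and so is giving up two jacks for a king and a small card.

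Log-concavity cannot be dropped from either theorem. Take $A=(1,1,1)$, let $p_1=(1,\theta,1)$ on $\{0,1,2\}$, and let $p_2=p_3=(1,1)$ on $\{0,1\}$. For $b=2$ and $f(x)=x_1$, the two sides of (3) are $1/(1+\theta)$ and $2\theta/(1+\theta)^2$. Hence (3) fails for every $0<\theta<1$, which is exactly when $p_1$ is not log-concave. Theorem 1 would require $P_2[X_1=2]\le P_1[X_1=1]$, but at $\theta=0.1$ these probabilities are about $0.45$ and $0.05$.

To our knowledge neither theorem was known for general $A$. For $A=(1,\dots,1)$, Theorem 1 is the monotonicity theorem of Efron (1965) in coupling form. The closest earlier result is the recursive coupling of Chen and Gu (2024) for random subgraphs with log-concave degree weights, which uses the fact that each edge enters only two constraints. Kahn and Neiman (2012) prove related monotonicity results for urn models. For most probable vectors in place of random ones, Theorem 1 corresponds to classical sensitivity results in integer programming (Graver, 1975; Cook et al., 1986).

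Theorem 2 bounds the convergence rate of the samplers introduced by Diaconis and Sturmfels (1998) for exact conditional inference. Polynomial bounds are known for uniform two-way tables with two rows (Dyer and Greenhill, 2000) or a fixed number of rows (Cryan et al., 2006). Stanley and Windisch (2018) give conditions under which heat-bath walks have a spectral gap bounded away from zero in fixed dimension. Chen and Liu (2026) give polynomial-time approximate counting algorithms for two-way tables and network flows with log-concave weights. Theorem 2 applies to every matrix in every dimension, and it identifies the worst-case gap exactly.

Both proofs count pairs of vectors, and then induct after removing the term that reproduces the original problem. This device is due to Csikvári and Imolay (2020), and Leake and Mohammadi Yekta (2026) extended it to unimodular systems. Those authors use it to compare numbers of solutions. We apply it to the distributions themselves and to sums of squares, and no unimodularity is needed. Conditioning two samples on their sum also appears in Kahn and Neiman (2012). Our reduction to two-point sets is in the spirit of the localization lemma of Lovász and Simonovits (1993).

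Section 2 proves Theorem 1 and determines the systems of linear constraints for which Levin's ordering holds. Section 3 proves Theorem 2 and the convergence bounds. Section 4 discusses applications and limitations.

---

[1] Weights with infinite support may be truncated without changing $P_b$ whenever $P_b$ has finite support, as it does for non-negative counts with a fixed total.

[2] To censor $c^Tx$, adjoin a cell $y$ whose weight is the indicator of the censoring interval, and fix the new margin $y-c^Tx$ at zero.

## 2. Proof of Theorem 1

Symmetric cores enter through the following observation.

<u>Lemma 1</u>. *For each $s\in\mathbb Z^m$, the function $x\mapsto p(x)p(s-x)$ is a finite, possibly empty, combination with positive coefficients of indicators of boxes symmetric about $s/2$. These boxes lie in the support of $p$.*

<u>Proof</u>. The sequence $i\mapsto p_j(i)p_j(s_j-i)$ is log-concave with interval support, hence unimodal, and it is symmetric about $s_j/2$. Its non-empty upper level sets at positive levels are therefore symmetric intervals in the support of $p_j$. The sequence is a positive combination of their indicators. Now multiply over $j$. □

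Write $F=F_b$ and $F'=F_{b'}$, which are disjoint. Call a box $R=[l,u]$ *admissible* if $A(l+u)=b+b'$. The reflection $x\mapsto l+u-x$ then maps the core $R\cap F$ onto the core $R\cap F'$. Let $\nu(R)$ denote their common size.

Sum $p(x)p(s-x)$ over all $s$ with $As=b+b'$. The result is $p(x)Z(b')$ for $x\in F$ and $p(x)Z(b)$ for $x\in F'$. Dividing by $Z(b)Z(b')$ and using Lemma 1, we obtain

$$P_b+P_{b'}=\sum_R c_R\,1_R\quad\text{on }F\cup F', \qquad (4)$$

a finite sum over admissible boxes with $c_R>0$.

We claim that (4) can be rewritten using only admissible boxes with $\nu(R)=1$.

<u>Proof of claim</u>. Boxes with $\nu(R)=0$ may be discarded. Suppose that $\nu(R)\ge2$. For $x\in R\cap F$, the vectors $h\in L$ with $x-h\in R$ correspond one-to-one to the points of $R\cap F$, so there are $\nu(R)$ of them. The same count holds for $x\in R\cap F'$, because the two cores have the same size. Omitting $h=0$ gives

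$$1_R=\frac1{\nu(R)-1}\sum_{h\in L\setminus\{0\}}1_{R\cap(R+h)}\quad\text{on }F\cup F'. \qquad (5)$$

Only finitely many terms are nonzero. Let $h^+$ and $h^-$ be the positive and negative parts of $h$. When non-empty, $R\cap(R+h)$ is the box $[l+h^+,u-h^-]$. Its endpoints sum to $l+u+h$, so it is admissible.

Also $\nu(R\cap(R+h))<\nu(R)$. Otherwise the finite non-empty set $R\cap F$ would be closed under subtraction of $h\ne0$. The claim follows by induction on $\nu(R)$. □

Each remaining box $R$ contains exactly one point $x_R$ of $F$ and one point $x'_R$ of $F'$. Every vector between these points lies in $R$, so they are adjacent. Restricting (4) to $F$ and to $F'$ gives

$$P_b=\sum_Rc_R\,\delta_{x_R},\qquad P_{b'}=\sum_Rc_R\,\delta_{x'_R},$$

where $\delta_x$ is the unit mass at $x$. In particular the $c_R$ sum to one, and choosing the pair $(x_R,x'_R)$ with probability $c_R$ gives the required coupling. This proves Theorem 1. □

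Several questions about probabilities now become questions about which vectors are feasible.

<u>Corollary 1</u>. *The following hold for all log-concave weights, with the margins in (a) and (b) attainable.*

*(a) Let $b\ne b'$. If $\phi(x)\le\phi(x')$ for all adjacent $x\in F_b$ and $x'\in F_{b'}$, then $\phi(X)$ is stochastically no larger under $P_b$ than under $P_{b'}$.*

*(b) If $g_ig_j\le0$ for every primitive move $g$, then under $P_b$ the conditional distribution of $X_j$ given $X_i$ is stochastically non-increasing in $X_i$. If instead $g_ig_j\ge0$ for every primitive move, it is stochastically non-decreasing.*

*(c) If every box that meets both $F_{b-v}$ and $F_{b+v}$ also meets $F_b$, then $Z(b)^2\ge Z(b-v)Z(b+v)$.*

*In each part the hypothesis is also necessary for the conclusion to hold for all log-concave weights and, in (b), all margins.*

<u>Proof</u>. Part (a) is immediate from Theorem 1.

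For (b), adjoin $x_i$ to the margins and couple the conditional distributions at two of its values. Let $x,x'$ be a coupled pair with $x_i<x'_i$, and decompose $x'-x$ conformally into primitive moves $g$ of $A$. If some $g$ had $g_i=0$, then $x+g$ would contradict adjacency for the enlarged margins. Thus every $g_i$ is positive, and the hypothesis determines the sign of $x'_j-x_j$.

For (c), we may assume that $v\ne0$ and $Z(b-v)Z(b+v)>0$. Adjoin a cell $z$ with unit weights on $\{0,1\}$, and couple the distributions given $Ax+zv=b$ and $Ax+zv=b+v$. A coupled pair cannot have the form $(x,1),(x',0)$. Indeed, the hypothesis would then give $y\in F_b$ between $x$ and $x'$, and $(y,0)$ would contradict adjacency. Hence $z\le z'$ under the coupling, so that

$$\frac{Z(b-v)}{Z(b-v)+Z(b)}\le\frac{Z(b)}{Z(b)+Z(b+v)}.$$

This is the stated inequality.

For necessity, let $p$ be the indicator of a box. In (a) use the box spanned by an offending pair. In (b) use the box spanned by $0$ and an offending $g$, with $b=0$. In (c) use an offending box. □

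If $A$ is totally unimodular, the hypothesis of (c) holds, because the polytope $\{x\in\mathbb R^m:l\le x\le u,\ Ax=b\}$ has integer vertices. For such matrices we recover the log-concavity theorem of Leake and Mohammadi Yekta (2026).

We return to sampling without replacement from an urn with color totals $s$ and size $t=s_1+\cdots+s_m$. Given an integer matrix $C$ with $m$ columns, consider the events

$$B=[\,l\le X\le u,\ \ l^*\le CX\le u^*\,],\qquad l+u=s,\quad l^*+u^*=Cs, \qquad (6)$$

where the endpoints are integer vectors. These are symmetric core events in which linear combinations of the cells are constrained as well.

<u>Corollary 2</u>. *For an integer matrix $C$ the following are equivalent.*

*(i) For every $s$ and every event (6), the $H_m(n;s)$ probability $P_n[B]$ is non-increasing in $n$ for $t/2\le n\le t$.*

*(ii) Every primitive move $(g,Cg)$ of the lattice $\{(x,Cx):x\in\mathbb Z^m\}$ satisfies $|g_1+\cdots+g_m|\le1$.*

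<u>Proof</u>. Suppose some primitive move has $\sum_j g_j\ge2$. Take $s=g^++g^-$, and define $B$ by the box spanned by $(g^-,Cg^-)$ and $(g^+,Cg^+)$. This event has the form (6), and it contains only $g^-$ and $g^+$. For $n=\sum_jg^+_j-1\ge t/2$ we get $P_n[B]=0<P_{n+1}[B]$, so (i) fails.

Now assume (ii), and let $t/2\le n<t$. Call a sample *good* if its frequency vector satisfies $B$, and let $a_n$ be the number of good samples of size $n$. For a ball $e$, let $W_e(1,n)$ count the good samples consisting of $e$ and $n$ other balls. Let $W_e(0,n)$ count the good samples of size $n$ that omit $e$. Then

$$(n+1)a_{n+1}=\sum_eW_e(1,n),\qquad (t-n)a_n=\sum_eW_e(0,n).$$

Since $P_n[B]=a_n/\binom tn$, it suffices to show that $W_e(1,n)\le W_e(0,n)$. We may assume these are not both zero.

Put $n^*=t-1-n<n$. Complements of good samples are good, so $W_e(i,n)=W_e(1-i,n^*)$. Take as cells the $t$ indicators of the individual balls, the frequencies $x$, and the coordinates of $Cx$. Give each cell the indicator of its allowed interval as weight. Take as margins the linear relations among these cells, together with the number of sampled balls other than $e$. Theorem 1 couples uniformly distributed good samples $T$ and $T'$, having $n^*$ and $n$ other balls respectively, so that they are adjacent.

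We show that $e\in T'\setminus T$ is impossible. Let $d$ be the frequency vector of $T'$ minus that of $T$, and divide the symmetric difference of $T$ and $T'$ into groups as follows. First form as many same-color pairs as possible, with one ball from each side. This leaves $|d_j|$ balls of color $j$, all on one side. Then decompose $(d,Cd)$ conformally, and give each primitive move $(g,Cg)$ a group containing $|g_j|$ of the remaining balls of color $j$.

Switching the membership in $T$ of any union of groups produces a sample between $T$ and $T'$ in all the cells. By (ii), each group changes the sample size by $-1$, $0$ or $1$. If $e\in T'\setminus T$, its group therefore changes the number of *other* balls by $-r$ for some $r\in\{0,1,2\}$. The remaining groups change that number by $n-n^*+r$ in total, so at least $r$ of them add one ball. Switch $r$ such groups together with the group of $e$. The resulting sample contains $e$ and has $n^*$ other balls, which contradicts adjacency.

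Consequently $P[e\in T']\le P[e\in T]=1-P[e\in T']$. This says that $W_e(1,n)\le W_e(0,n)$. □

When $C$ has no rows, the primitive moves are the signed unit vectors and we recover Levin's theorem. Condition (ii) also holds whenever $C$, with a row of ones appended, is totally unimodular.[3] This covers simultaneous constraints on overlapping runs of consecutive categories, such as arise with scan statistics.

---

[3] If $(g,Cg)$ is primitive, so is $(g,Cg,\sum_jg_j)$ in the enlarged lattice. The primitive moves of a totally unimodular matrix have entries in $\{0,\pm1\}$; see Onn (2010, Chapter 3).

## 3. Proof of Theorem 2

Write $F=F_b$, and let $\omega$ be a finitely supported non-negative function on $F$ with total $|\omega|$. For a subgroup $M$ of $L$, define the within-coset sum of squares

$$Q_M(\omega,f)=\min_\psi\sum_{x\in F}\omega(x)\{f(x)-\psi(x)\}^2,$$

where $\psi$ ranges over functions constant on the cosets of $M$. Since $F$ is a single coset of $L$, $Q_L$ is the total sum of squares about the mean. Put

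$$D(\omega,f)=\sum_k\alpha_kQ_{M_k}(\omega,f)-\gamma\,Q_L(\omega,f).$$

Inequality (2) asserts that $D(P_b,f)\ge0$.

For $s\in F_{2b}$ and $x\in F$, define

$$\omega_s(x)=\omega(x)\omega(s-x),\qquad f_s(x)=f(x)-f(s-x).$$

<u>Lemma 2</u>. *For all such $\omega$ and $f$,*

$$2|\omega|\,D(\omega,f)\ge\sum_{s\in F_{2b}}D(\omega_s,f_s). \qquad (7)$$

<u>Proof</u>. Let $\psi$ attain $Q_M(\omega,f)$, and let $\rho=f-\psi$ be the residual. Then $\sum_x\omega(x)\rho(x)=0$. The function $\psi(x)-\psi(s-x)$ is constant on the cosets of $M$, so it is a candidate in the minimum defining $Q_M(\omega_s,f_s)$. Therefore

$$\sum_sQ_M(\omega_s,f_s)\le\sum_{x,y\in F}\omega(x)\omega(y)\{\rho(x)-\rho(y)\}^2=2|\omega|\,Q_M(\omega,f).$$

When $M=L$ the candidate is zero. It is then optimal, because reflection about $s/2$ shows that $\sum_x\omega_s(x)f_s(x)=0$. Thus equality holds for $M=L$. Combining this equality with the inequalities for $M_1,\dots,M_q$ gives (7). □

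We next treat antisymmetric functions on symmetric cores.

<u>Lemma 3</u>. *Let $c\in F_{2b}$, let $R$ be a box symmetric about $c/2$, and suppose the core $B=R\cap F$ lies in $S$. If $f(c-x)=-f(x)$ on $F$, then $D(1_B,f)\ge0$.*

<u>Proof</u>. We use induction on $|B|$, simultaneously for all $c$, $R$ and $f$. If $|B|\le1$, every sum of squares is zero.

Suppose $B=\{x,y\}$. Every point of $F$ between $x$ and $y$ lies in $B$, so $x$ and $y$ are adjacent. The quantity $Q_{M_k}(1_B,f)$ equals $Q_L(1_B,f)$ if $y-x\in M_k$, and is zero otherwise. Hence $D(1_B,f)\ge0$ by the definition (1) of $\gamma$.

Suppose $|B|\ge3$, and apply Lemma 2 with $\omega=1_B$. Then $\omega_s$ is the indicator of

$$B_s=R\cap(s-R)\cap F\subseteq B.$$

The set $R\cap(s-R)$ is empty or is a box symmetric about $s/2$, and $f_s$ is antisymmetric about $s/2$.

If $B_s=B$, then $x\mapsto s-x$ permutes $B$, so the centroid of $B$ is $s/2$ and hence $s=c$. The induction hypothesis therefore makes every term of (7) with $s\ne c$ non-negative. For $s=c$ we have $B_c=B$ and $f_c=2f$. Thus

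$$2|B|\,D(1_B,f)\ge D(1_B,2f)=4D(1_B,f).$$

As $2|B|>4$, it follows that $D(1_B,f)\ge0$. □

Now take $\omega=P_b$ and any $f$, and fix $s\in F_{2b}$. By Lemma 1, $\omega_s=\sum_Bc_B1_B$, where $c_B>0$ and the $B\subseteq S$ are cores symmetric about $s/2$. The minimum of a sum is at least the sum of the minima, so

$$Q_{M_k}(\omega_s,f_s)\ge\sum_Bc_B\,Q_{M_k}(1_B,f_s).$$

For $Q_L$ there is equality, since $f_s$ sums to zero on every $B$. Lemma 3 now gives

$$D(\omega_s,f_s)\ge\sum_Bc_B\,D(1_B,f_s)\ge0,$$

and (2) follows from Lemma 2.

Further interval censoring preserves log-concavity and can only remove adjacent pairs from the support, so (2) persists with the same $\gamma$. Censoring to the box spanned by a minimizing pair in (1) leaves a two-point distribution, for which (2) is an equality. No larger constant is therefore possible.

Finally, take the subgroups $\mathbb Zg$ for $g\in\mathcal G$, each with coefficient one. Then $\gamma\ge1$, which gives (3). This proves Theorem 2. □

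Diaconis and Sturmfels (1998) describe two ways to sample from $P_b$ with a given list of moves. The *heat-bath sampler* picks a move $g$ uniformly and redraws the current vector $x$ from $P_b$ conditioned on the line $x+\mathbb Zg$. The *Metropolis sampler* picks $g$ uniformly and proposes $x+g$ or $x-g$ with equal probability.

<u>Corollary 3</u>. *Let the weights be log-concave, let $P_b$ have at least two support points, and run the samplers with the $N$ moves of $\mathcal G$.*

*(a) The heat-bath sampler has spectral gap at least $1/N$. For each $A$ this value is attained by some weights and margins. After $n$ steps from $x$, the total variation distance to $P_b$ is at most*

$$\tfrac12\,P_b(x)^{-1/2}\,e^{-n/N}. \qquad (8)$$

*(b) If each cell is confined to an interval of length at most $\ell$, the Metropolis sampler has spectral gap at least $1/(2N\ell^2)$.*

<u>Proof</u>. The Dirichlet form of the heat-bath sampler is $1/N$ times the right side of (3). The uniform distribution on $\{0,g\}$, for any $g\in\mathcal G$, attains the bound. The transition operator is an average of orthogonal projections in $L^2(P_b)$, so its eigenvalues are non-negative. The usual $L^2$ estimate then gives (8).

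For (b), the conditional distribution on a line is log-concave, with probabilities $w_0,\dots,w_r$ for some $r\le\ell$. For $i\le k<j$, unimodality gives $w_iw_j\le\min(w_k,w_{k+1})(w_i+w_j)$. For fixed $k$, we also have $\sum_{i\le k<j}(w_i+w_j)\le\ell$. Writing $f_i$ for the values of $f$ on the line, the Cauchy–Schwarz inequality yields

$$\sum_{i<j}w_iw_j(f_j-f_i)^2\le\ell^2\sum_k\min(w_k,w_{k+1})(f_{k+1}-f_k)^2.$$

The left side is the variance on the line. Substituting in (3) bounds $\operatorname{Var}f(X)$ by $2N\ell^2$ times the Dirichlet form of the Metropolis sampler. □

## 4. Discussion

It is classical that the primitive moves are exactly those needed to connect all tables with given margins under all cell bounds. Corollary 3 shows that the same moves also guarantee a rate of convergence. For the uniform distribution on non-negative tables with $m$ cells and total $t$, we have $P_b(x)\ge(t+1)^{-m}$. By (8),

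$$N\Big\{\frac m2\log(t+1)+\log\frac1\varepsilon\Big\}$$

heat-bath steps then suffice to come within $\varepsilon$ of $P_b$ from any feasible starting table. The same bound holds for the hypergeometric distribution of an exact test if the sampler starts at a mode. Sparse margins and structural zeros need no separate treatment.

Two standard families have only polynomially many primitive moves. The first consists of $I\times J\times K$ tables with all two-way margins fixed, as in the exact test of no three-factor interaction. Santos and Sturmfels (2003) prove that every primitive move involves at most $\kappa$ of the $K$ layers, where $\kappa$ depends only on $I$ and $J$. For fixed $I$ and $J$ it follows that $N=O(K^\kappa)$, so the number of steps above is polynomial in $K$ and $\log t$.

The second arises in exact logistic or Poisson regression. If $A$ has $r$ rows and entries of absolute value at most $\Delta$, then every primitive move satisfies $\sum_j|g_j|\le(2r\Delta+1)^r$ (Eisenbrand et al., 2018). For fixed $r$ and $\Delta$, the inverse spectral gap of the heat-bath sampler is therefore polynomial in the number of cells, uniformly in the observed counts.

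The results have limits. The number $N$ can be exponential in $m$, as it is for two-way tables in $\min(I,J)$ when both dimensions $I$ and $J$ grow, and then Corollary 3 does not give a polynomial-time algorithm. A smaller list of moves may work well for particular weights and margins, but (2) gives no information once the list misses an adjacent pair in the support. Theorem 1 establishes a coupling without providing an efficient way to simulate it. We also do not know whether (2) remains true with entropy in place of variance.
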